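# Universality and lower bounds for the resource loading problem with identical orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Kis and Leus describe the convex hull of the schedules of one order in the resource loading problem by inequalities with 0/1 coefficients on the intensities, using one variable per execution interval. We ask how far this description carries over to fewer variables. It survives with start and finish variables, but with on/off variables, or with the intensities alone, the hull is universal. For every fixed ratio greater than one between the upper and lower intensity bound, we embed any system $Au=b$, $0\le u\le 1$, with a nonnegative integer matrix $A$, into an instance with identical orders and period-dependent capacities. The horizon $H$ is linear in the sum of the entries of $A$. As a consequence, the intensity polytope of one order has $2^{\Theta(H\log H)}$ facets in the worst case. For rational ratios, the problem with identical orders and no time windows is strongly NP-hard, and both hulls can require coefficients of size $2^{\Omega(H)}$.

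**Keywords:** capacity planning, facets, projection, universality, computational complexity

## 1 Introduction

An instance of the resource loading problem (RLP) consists of $n$ orders and a horizon of periods $t=1,\dots,H$ with regular capacities $C_t$. Order $j$ has work content $p_j$, release period $r_j$ and due period $d_j$. It is assigned an interval of periods that starts no earlier than $r_j$. In each period of this interval, a fraction $y_{jt}\in[LB_j,UB_j]$ of its work is done, where $0<LB_j\le UB_j\le 1$, and these *intensities* sum to one. Tardiness and work in excess of $C_t$ are charged at positive rates, and the total charge is minimized. Orders are *identical* if all their parameters agree.

Song, Kis and Leus [13] introduce a binary variable for every feasible execution interval and determine the convex hull for one order in this space. Their inequalities bound the total intensity of a set of periods, and are separated by a maximum flow. There can be $\Theta(H^2)$ interval variables, whereas the capacity constraints involve only the intensities. One would therefore like a similar description in a smaller space. A first obstacle appears with the data of their Example 2.

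**Example 1.** Let $H=4$, $LB=1/4$ and $UB=1/2$. A schedule either uses period 2 or equals $(0,0,\frac12,\frac12)$, so $2y_2+y_4\ge\frac12$ is valid. Equality holds at $(0,0,\frac12,\frac12)$, $(\frac12,\frac14,\frac14,0)$ and $(\frac14,\frac14,\frac12,0)$. The inequality thus defines a facet of the three-dimensional hull of the intensity vectors. It has three distinct coefficients, so no rescaling or use of $\sum_t y_t=1$ turns it into a 0/1 inequality.

We show that this behavior is as complicated as linear programming itself. Fix any ratio $\rho=UB/LB>1$. Constants in asymptotic notation may depend on $\rho$, and $LB$ may depend on the instance unless stated otherwise. Write $\|A\|$ for the sum of the entries of a nonnegative integer matrix $A$.

- Every system $Au=b$, $0\le u\le1$, is equivalent to filling a capacity profile with identical orders, where $n,H=O(\|A\|)$. Real solutions correspond to fractional plans, and 0/1 solutions to actual plans (Theorem 1).
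- The hull of the intensity vectors of one order has $2^{\Theta(H\log H)}$ facets in the worst case. For rational $\rho$, it can require coefficients of size $2^{\Omega(H)}$ (Theorem 2).
- Keeping the on/off (mask) variables does not restore a simple description. Every 0/1 polytope is a section of such a hull (Theorem 3). For rational $\rho$ and one *fixed* pair $LB,UB$, the coefficients grow as $2^{\Theta(H)}$ (Theorem 4).
- For rational $\rho$, the RLP is strongly NP-hard with identical orders, no time windows and period-dependent capacities. Under the exponential time hypothesis, the running time $2^{O(n+H)}$ is optimal for identical orders, up to the constant in the exponent (Theorem 5).

Talla Nobibon et al. [14] prove strong NP-completeness of non-preemptive resource loading with general orders. We know of no earlier hardness result for identical orders. Kis [8] gives polyhedral results for the preemptive problem. Fixed execution intervals also arise in electric vehicle charging, where the aggregate profiles form a Minkowski sum of permutahedra [10]. For on/off sequences without intensities, convex hulls are studied by Lee et al. [9] and by Queyranne and Wolsey [12].

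Our type of statement follows the universality theorems of Itai [7] for two-commodity flows, Billera and Sarangarajan [1] for traveling salesman polytopes, De Loera and Onn [2] for three-way transportation programs, and Průša and Werner [11] for several LP relaxations. In our setting the polytope is specified by just three numbers $LB$, $UB$ and $H$, and the matrix is stored entirely in the capacity profile.

Section 2 defines the polytopes and treats the start and finish variables. Sections 3 and 4 contain the constructions for the intensity and mask polytopes. Section 5 draws the algorithmic consequences, and Section 6 concludes.

## 2 Polytopes for individual orders

### 2.1 Execution-interval variables

Consider one order with release period 1. Let $\mathcal E$ be the set of intervals $I=\{k,\dots,\ell\}\subseteq\{1,\dots,H\}$ with $LB\,|I|\le1\le UB\,|I|$, and let $Q_I$ be the set of feasible intensity vectors with support $I$. A schedule $y\in Q_I$ determines

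- the unit vector $a\in\{0,1\}^{\mathcal E}$ of $I$,
- the *pulse* vectors $s=e_k$ and $f=e_\ell$, and
- the *mask* $x\in\{0,1\}^H$, which is the incidence vector of $I$.

Taking convex hulls over all schedules, we define
$$P=\operatorname{conv}\{(y,a)\},\quad T=\operatorname{conv}\{(y,s,f)\},\quad M=\operatorname{conv}\{(y,x)\},\quad Y=\operatorname{conv}\{y\}.$$
Each is a linear image of the preceding one. The step variables of [13] are affinely equivalent to $(s,f)$. So are the mask variables together with the auxiliary finish indicators used in [13]; the polytope $M$ omits these indicators.

By Theorems 1 and 4 of [13], $(y,a)\in P$ if and only if $a$ is a probability vector, $\sum_t y_t=1$, and
$$\sum_{t\in S}y_t\ \ge\ \sum_{I\in\mathcal E}a_I\,\mu_S(I)\qquad\text{for all }S\subseteq\{1,\dots,H\},\tag{1}$$
where $\mu_S(I)=\max\{LB\,|I\cap S|,\ 1-UB\,|I\setminus S|\}$. Moreover, one maximum flow computation checks (1). The coefficient is written with tightened bounds in [13], but both expressions equal the minimum of $\sum_{t\in S}y_t$ over $Q_I$. In particular, $P$ has at most $2^H+|\mathcal E|$ facets.

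### 2.2 Pulse variables

The classical Monge exchange argument [5] carries this description one step further. We record it to locate the boundary and for use in Theorem 5.

**Proposition 1.** *Let $s,f$ be probability vectors, and let $a^*$ match starts to finishes in chronological order (the northwest-corner rule). Then $(y,s,f)\in T$ if and only if $a^*$ is supported on $\mathcal E$ and $(y,a^*)\in P$. Moreover, $T$ has a linear description with 0/1 coefficients on $y$.*

*Proof.* Let $a$ be a distribution on $\mathcal E$ with marginals $s,f$. Among the distributions on $\mathcal E$ with these marginals whose right-hand sides in (1) are all at most those of $a$, choose one that minimizes the mean squared interval length.

Suppose its support contains $\{k,\dots,\ell\}$ and $\{k',\dots,\ell'\}$ with $k<k'\le\ell'<\ell$. Move a small weight from these intervals to $\{k,\dots,\ell'\}$ and $\{k',\dots,\ell\}$. For any nonnegative measure on the periods, the measures of the new intervals lie between those of the old ones and have the same sum. The new intervals are therefore in $\mathcal E$. Since
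$$\mu_S(I)=LB\,|I\cap S|+\max\{0,\ 1-LB\,|I\cap S|-UB\,|I\setminus S|\},$$
convexity shows that no right-hand side increases. The mean squared length strictly decreases, a contradiction.

The chosen distribution thus has no strictly nested intervals and equals $a^*$. This proves the first claim. It also shows that $a^*$ minimizes all right-hand sides of (1) simultaneously. Each minimum is the value of a transportation problem, and hence a maximum of finitely many affine functions on the polytope of feasible marginals. Substituting these functions into (1) proves the second claim. □

### 2.3 Plans and sections

From now on, fix $\rho>1$ and put $\tau=1+\rho$. An order with work content $p$ has $LB=1/p$ and $UB=\rho/p$. Its *load* $p\,y_t$ thus lies in $[1,\rho]$ whenever it is active.

A *plan of size $n$* is a finite family of schedules with positive weights that sum to $n$. It is *integral* if the weights are integers. The load of a plan is the weighted sum of the loads of its schedules. A vector $C$ is the load of a plan of size $n$ exactly when $C/(np)\in Y$. Integral plans are the solutions of the RLP with $n$ identical orders.

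**Lemma 1.** *Let $K$ be a polytope and $\varphi$ an affine map with linear part $D$, such that $Z=\varphi^{-1}(K)$ is a full-dimensional polytope. For each facet of $Z$ with outer normal $\alpha$, there is a facet of $K$ such that $D^{\mathsf T}\gamma$ is a positive multiple of $\alpha$ for every inequality $\gamma^{\mathsf T}v\le\gamma_0$ defining it.*

*Proof.* Equations valid for $K$ pull back to equations valid for $Z$, and these are trivial. Hence $Z$ is described by the pull-backs of the facet inequalities of $K$, one of which must define the given facet. Two inequalities for the same facet of $K$ differ only by a positive factor and a valid equation. □

## 3 The intensity polytope and its universality

**Theorem 1.** *Fix a real $\rho>1$, and let $A\in\mathbb Z_+^{d\times m}$ have no zero row or column. There are integers $n,H=O(\|A\|)$, a work content $p$, and an injective affine map $C:\mathbb R^d\to\mathbb R^H$ with $\sum_tC_t(b)=np$, such that for every $b\in\mathbb R^d$:*

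*i) $C(b)$ is the load of a plan of size $n$ if and only if $Au=b$ for some $u\in[0,1]^m$;*

*ii) $C(b)$ is the load of an integral plan of size $n$ if and only if $Au=b$ for some $u\in\{0,1\}^m$.*

Each column will be represented by an order that may or may not continue through a final stretch of periods. Other orders redistribute the resulting load, but only among periods that belong to the same row.

### 3.1 The construction

Let $N_i$ be the sum of row $i$, and set
$$\kappa=\Big\lceil\frac{3\tau}{\rho-1}\Big\rceil,\qquad L=2\|A\|+2d\kappa,\qquad n=m+2\kappa\|A\|,$$
$$G=3\kappa L-L-2,\qquad p=\tau(L+G+2)=3\kappa L\tau,\qquad F=\lceil p/\rho\rceil .$$
Observe that $m+4\le L\le G$. From left to right, the horizon consists of
$$O_0\mid\text{buffer}\mid O_1\cdots O_{L+2}\mid\text{core}\mid K_0\mid\text{tail }1\mid K_1\mid\cdots\mid\text{tail }m\mid K_m\cdots K_G .$$

- Each *opening pair* $O_s$ has two periods, with *prescribed loads* $(\rho,1)$. Each *closing pair* $K_j$ has two periods, with prescribed loads $(1,\rho)$.
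- The buffer has $F$ periods.
- Each period of the core and the tails has a *level* in $\{\pm1,\dots,\pm d\}$. The core has $\kappa$ periods of each level, in increasing order of level. The first core period of level $\lambda$ is denoted by $t_\lambda$.
- For each $i$, tail $j$ has $A_{ij}$ periods of level $-i$ and $A_{ij}$ periods of level $i$. All its negative levels precede all its positive levels.

There are $L$ periods with a level, and $H=O(\|A\|)$. For such a period $t$, put $g_t=\rho$ if its level is positive and $g_t=1$ otherwise. We define two kinds of orders, both of which use the prescribed loads on every pair that they cover.

*Column orders.* Column order $j$ starts in period 1. Its *short* version ends with $K_{j-1}$, and its *long* version ends with tail $j$. It has load $g_t$ in the periods with a level, and spreads its remaining work evenly over the buffer.

Its work outside the buffer is at most $\tau(2L+m+3)\le\tau(3L-1)$. Since $\kappa(\rho-1)\ge\rho$, we have $p-p/\rho\ge3L\tau$. The work in the buffer thus lies between $p/\rho+\tau\ge F$ and $p\le\rho F$, so both versions are feasible.

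*Level orders.* For a level $\lambda$, consider the loads $\rho$ on all higher levels, $1$ on all lower levels, and $\tau/2$ on level $\lambda$. Round their total to the nearest multiple $\tau k_\lambda$ of $\tau$, so that $0\le k_\lambda\le L$. Spread the rounding error evenly over level $\lambda$, where the load then differs from $\tau/2$ by at most $\tau/(2\kappa)$.

An order of level $\lambda$ uses these loads, starts with $O_{k_\lambda+2}$ and ends in period $H$. It covers $L-k_\lambda+G+2$ pairs, so its total work is $p$.

The *reference plan* consists of the $m$ short column orders and, for each $i$, of $\kappa N_i$ orders of level $i$ and $\kappa N_i$ orders of level $-i$. It has size $n$. Let $C(0)$ be its load, and define
$$C(b)=C(0)+\sum_{i=1}^d b_i\Big(\rho\,e_{t_i}+e_{t_{-i}}-\frac{\tau}{F}\,\mathbf 1_{\text{buffer}}\Big).\tag{2}$$
This map is injective, and its coordinates sum to $np$.

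### 3.2 The plans with load $C(b)$

**Lemma 2.** *Every plan of size $n$ with load $C(b)$ has the following properties.*

*i) Each schedule covers both periods of a pair or neither, and uses the prescribed loads on the pairs that it covers.*

*ii) The schedules that start in period 1 have total weight $m$. For each $j\le m$, those among them that cover $K_{j-1}$ but not $K_j$ have total weight 1.*

*iii) Every other schedule starts with some $O_s$, $s\ge2$, and ends in period $H$. The weight that starts with $O_s$ is the same as in the reference plan.*

*Proof.* Let $X_t$ be the weight active in period $t$, so that $X_t\le C_t(b)\le\rho X_t$. The first period of $O_{L+2}$ and the second period of $K_0$ have load $\rho n$, so all schedules are active in both. The set of active schedules therefore only grows up to the end of $K_0$, and only shrinks from the start of $O_{L+2}$.

An opening pair $(t,t+1)$ covered by $X$ reference orders has loads $(\rho X,X)$. Hence
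$$X\le X_t\le X_{t+1}\le X .$$
The same schedules are thus active in both periods, they have total weight $X$, and their loads must be $\rho$ and $1$. Closing pairs are symmetric. This proves i), and shows that the active weight on every pair is the same as in the reference plan.

In particular, the active weight is $m$ on both $O_0$ and $O_1$, and $n-m$ on $K_G$. A schedule that covers both $O_0$ and $K_G$ would contain $L+G+4$ pairs, and so more than $p$ units of work. The schedules that cover $K_G$ are therefore exactly those that miss $O_0$. Claims ii) and iii) now follow by comparing the active weights on consecutive pairs. □

*Proof of Theorem 1. Sufficiency:* Let $Au=b$ with $u\in[0,1]^m$. Give weight $u_j$ to the long version of column order $j$, and weight $1-u_j$ to its short version. Modify each of the $\kappa N_i$ orders of level $\lambda=\pm i$ as follows:

- for each $j$, lower its load by $g_tu_j/(\kappa N_i)$ in every period $t$ of level $\lambda$ in tail $j$;
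- raise its load by $g_{t_\lambda}b_i/(\kappa N_i)$ in period $t_\lambda$.

Its total work is unchanged because $\sum_jA_{ij}u_j=b_i$. Since $0\le b_i\le N_i$, its loads on level $\lambda$ differ from $\tau/2$ by at most
$$\frac{\tau}{2\kappa}+\frac{\rho}{\kappa}\le\frac{3\tau}{2\kappa}\le\frac{\rho-1}{2},$$
so they remain in $[1,\rho]$.

In the tails, the modifications cancel the extra load of the long column orders. The load in period $t_\lambda$ rises by $g_{t_\lambda}b_i$, and the load in each buffer period falls by $(\tau/F)\sum_{i,j}A_{ij}u_j$. The plan therefore has load (2). It is integral if $u$ is.

*Necessity:* Consider a plan of size $n$ with load $C(b)$. For $i>0$, give the periods of level $i$ the price $\pi(i)=i$, and those of level $-i$ the price $\pi(-i)=-\rho i$. All other periods have price zero. Write $\pi_t$ for the price of period $t$, and call $\sum_t\pi_tv_t$ the *value* of a load vector $v$. By (2), the plan has the same total value as the reference plan. We compare the two plans using Lemma 2.

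First let $v$ be the load of a schedule that starts with $O_s$, $s\ge2$. Let $\bar v$ be the load of a reference order with the same start, say of level $\lambda$. Both cover the same pairs, so both put the same total work on the periods with a level. Summing over these periods gives
$$\sum_t\pi_t(v_t-\bar v_t)=\sum_t\big(\pi_t-\pi(\lambda)\big)(v_t-\bar v_t)\le0 .$$
Indeed, prices increase strictly with the level, so every term of the second sum is nonpositive. Equality forces $v=\bar v$ outside level $\lambda$. In that case $v$ and $\bar v$ have the same total on every level.

Next consider a schedule that covers $K_{j-1}$ but not $K_j$. It covers the core, tails $1,\dots,j-1$ and a prefix of tail $j$. Its value is at most the sum of $\pi_tg_t$ over these periods, with equality only if its loads there are $g_t$. Now $\pi_tg_t$ equals $-\rho i$ on level $-i$ and $\rho i$ on level $i$. Its sum over tail $j$ is thus zero, and its sum over any nonempty proper prefix is negative. Hence the value is at most that of the short column order $j$. Equality requires the loads $g_t$, and requires that tail $j$ be covered entirely or not at all.

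By Lemma 2, the weights of the schedules compared match those of the reference plan. Since the total values agree, equality holds for every schedule. Let $u_j\in[0,1]$ be the weight of the schedules that end with the last period of tail $j$. The total load on level $i>0$ then exceeds that of the reference plan by $\rho\sum_jA_{ij}u_j$. By (2), this excess is $\rho b_i$. Thus $Au=b$, and $u$ is integral if the plan is. □

**Remark 1.** Insert $q$ extra periods of load $\rho n$ into the core, and raise $p$ by $\rho q$. Every schedule must have load $\rho$ in these periods, so deleting them gives a bijection with the original plans. Theorem 1 therefore holds for every larger horizon as well. For any fixed $\varepsilon>0$, the choice $q=\lceil H/\varepsilon\rceil$ makes the horizon at most $1+\varepsilon$ times the minimum duration of an order.

### 3.3 Facets of $Y$

**Theorem 2.** *For all $LB$ and $UB$, the polytope $Y$ has $2^{O(H\log H)}$ facets. For each fixed $\rho>1$ and all large $H$, there are bounds with $UB/LB=\rho$ for which $Y$ has $2^{\Omega(H\log H)}$ facets. If $\rho$ is rational, then for one of these facets every defining inequality with integer coefficients has a coefficient of absolute value $2^{\Omega(H)}$.*

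*Proof.* The face of $Q_I$ that maximizes $\gamma^{\mathsf T}y$ depends only on the weak ordering of the coordinates of $\gamma$, and there are at most $H^H$ such orderings. For a fixed ordering, the maximum over $Q_I$ is linear in $\gamma$. The set of best intervals is then determined by the signs of at most $H^4$ linear forms in $H$ variables, which have at most $(2H^4+1)^H$ sign patterns. This bounds the number of all faces of $Y$.

For the lower bound, let $A$ be the $d\times d$ matrix with columns $2e_i+e_{i+1}$ for $i<d$, and $e_d$. The parallelotope $A[0,1]^d$ has a facet with normal $\alpha=((-2)^i)_{i=1}^d$. Apply Theorem 1 and Remark 1, with $d=\Theta(H)$, to each of the $d!$ row permutations of $A$. They all give the same $n$, $p$ and $H$, hence the same polytope $Y$. They also give the same linear part $D$ in (2). The permutations of $\alpha$ are pairwise non-parallel, so Lemma 1 yields $d!$ distinct facets of $Y$.

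Let $\gamma$ be an integer normal of the facet obtained for $\alpha$ itself, and let $\nu$ be the denominator of $\rho$. The buffer terms cancel in the differences
$$\delta_i=(D^{\mathsf T}\gamma)_{i+1}-(D^{\mathsf T}\gamma)_i=\rho(\gamma_{t_{i+1}}-\gamma_{t_i})+\gamma_{t_{-i-1}}-\gamma_{t_{-i}} .$$
These are nonzero multiples of $1/\nu$ with $\delta_{i+1}=-2\delta_i$. Hence $2\tau\|\gamma\|_\infty\ge|\delta_{d-1}|\ge2^{d-2}/\nu$. □

## 4 The mask polytope

The preceding construction does not apply to $M$, because the mask in tail $j$ reveals $u_j$. We use instead that the mask of a plan does not show where one order ends if another begins there.

### 4.1 Chains of orders and walks

Let $W$ be an integer, and let $\Sigma_0,\dots,\Sigma_R\subseteq\{2,\dots,W-2\}$ satisfy $|\Sigma_0|=|\Sigma_R|=w\ge1$. A *walk* is a sequence of positions $z_i\in\Sigma_i$ with $|z_i-z_{i-1}|\le1$.

Consider nonnegative weights on the walks such that weight 1 starts at each point of $\Sigma_0$ and weight 1 ends at each point of $\Sigma_R$. Let $\zeta_i$ be the weighted sum of the positions at stage $i$. Then $\zeta_0$ and $\zeta_R$ are constants, and the vectors $\zeta=(\zeta_1,\dots,\zeta_{R-1})$ form a polytope $\mathcal W$.

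Put $h=\lceil\tau/(\rho-1)\rceil$, so that $\tau\le h(\rho-1)<2\tau$.

**Lemma 3.** *Let $p=(W+h)\tau$ and $n=3Rw$. There are a horizon $H=O(RW)$, a vector $X$ and an injective affine map $C$ such that*
$$\zeta\in\mathcal W\iff\big(C(\zeta)/(np),\ X/n\big)\in M .$$
*The vector $C(\zeta)$ is constant outside $R$ disjoint blocks of $2h$ periods. In each period of block $i$, it equals*
$$\frac{w\tau}{2}-\frac{\tau(\zeta_i-\zeta_{i-1})}{2h}.\tag{3}$$

*Proof.* Write $\mathsf U$ for a period with prescribed load $\rho$, and $\mathsf L$ for one with prescribed load 1. A *gate* is a word with $W$ letters of each kind. Its *marks* are the total loads of its prefixes, and we identify each mark with the corresponding boundary between periods. We use three gates:

- $\Gamma'=(\mathsf{UL})^W$;
- $\Gamma''=(\mathsf{LU})^W$;
- $\Gamma(\Sigma)$, the concatenation of the words $\mathsf U(\mathsf{UL})^{q-1}\mathsf L$, where $q$ runs through the successive gaps of $\{0\}\cup\Sigma\cup\{W\}$.

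Modulo $\tau$, the marks of $\Gamma'$ are $0$ or $\rho$, and those of $\Gamma''$ are $0$ or $1$. Inside each constituent word of $\Gamma(\Sigma)$, the marks are $\rho$ or $2\rho$ modulo $\tau$, and neither is a multiple of $\tau$. Hence the marks in $(0,W\tau)$ common to all three gates are exactly the points of $\tau\Sigma$.

The horizon begins with $\Gamma(\Sigma_0)$. For $i=1,\dots,R$, it continues with
$$\text{block }i\mid\Gamma'\mid(\mathsf{UL})^h\mid\Gamma''\mid(\mathsf{UL})^h\mid\Gamma(\Sigma_i).$$
Starting from zero, let $X_t$ rise by one at each mark in $\tau\Sigma_0$ of the first gate, and fall by one at each mark in $\tau\Sigma_R$ of the last gate. Put $C_t=\rho X_t$ in $\mathsf U$-periods and $C_t=X_t$ in $\mathsf L$-periods, and use (3) in the blocks.

A walk defines a chain of $3R$ orders, each starting where the previous one ends. The chain begins at mark $\tau z_0$ of the first gate, and an order ends at mark $\tau z_i$ in each of the three gates of stage $i$. In block $i$, the chain spreads the work $h\tau-\tau(z_i-z_{i-1})$ evenly, which is feasible because $\tau\le h(\rho-1)$. Each order has work $p$. Weighted walks therefore give a plan of size $n$ with active weights $X$ and load $C(\zeta)$.

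Conversely, take a plan with active weights $X$ and load $C(\zeta)$. Its schedules must use the prescribed loads in all $\mathsf U$- and $\mathsf L$-periods. View each schedule as an arc from its initial boundary to its final boundary. The weights form an acyclic flow, with unit supplies where $X$ rises and unit demands where $X$ falls. Decompose this flow into paths. No path can stop before the last gate.

Suppose a path has reached the mark $\tau z$ of $\Gamma(\Sigma_{i-1})$, with $z\in\Sigma_{i-1}$. The work needed to cross block $i$ is $h\tau-\eta$ for some $\eta$ with $|\eta|\le h(\rho-1)<2\tau$. Since $2\le z\le W-2$, we have $0<\tau z+\eta<W\tau$ for every such $\eta$. The next order thus ends inside $\Gamma'$, at the mark $\tau z+\eta$. The following two orders end at this same mark in $\Gamma''$ and in $\Gamma(\Sigma_i)$. It follows that $\tau z+\eta=\tau z'$ with $z'\in\Sigma_i$ and $|z'-z|\le1$.

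No further order fits into the last gate, so every path defines a walk. Comparing the total load of block $i$ with (3) shows that the weighted sum of positions changes by $\zeta_i-\zeta_{i-1}$ at stage $i$. Hence $\zeta\in\mathcal W$. □

### 4.2 Sections and facets of $M$

**Theorem 3.** *Fix a real $\rho>1$. Every 0/1 polytope in $\mathbb R^d$ with $m$ vertices is affinely isomorphic to the intersection of a mask polytope $M$ with an affine subspace on which $x$ is constant. Here $UB/LB=\rho$ and $H=O(m(m+d))$.*

*Proof.* Let the vertices be the columns of $A$, and put $A_{0j}=0$. We describe positions relative to the center $3m+2$, with $W=6m+5$ and $R=6m+d+1$. Set $\Sigma_0=\Sigma_R=\{0\}$ and
$$\Sigma_{3m+i}=\{\pm3j+A_{ij}:\ j=1,\dots,m\},\qquad i=0,\dots,d.$$
At all other stages, allow the positions $-3m,\dots,3m$. Fix $\zeta_i=0$ except at the stages $3m+1,\dots,3m+d$.

During stages $3m,\dots,3m+d$, a walk cannot change its value of $\pm3j$, since that would require a step of length at least two. As $\zeta_{3m}=0$, this value has mean zero. The free coordinates of $\zeta$ therefore form a convex combination of the columns.

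Conversely, for each $j$, take a walk that moves from 0 to $3j$, visits the positions $3j+A_{ij}$, returns to $3j$, and then moves back to 0. Take a second walk through the positions $-3j+A_{ij}$, equal to the negative of the first outside the free stages. Their average satisfies the fixed coordinates and gives column $j$. Lemma 3 completes the proof. □

**Theorem 4.** *Fix a rational $\rho>1$, and let $p=(14+h)\tau$, $LB=1/p$ and $UB=\rho/p$. For all large $H$, the polytope $M$ has a facet for which every defining inequality with integer coefficients has an intensity coefficient of absolute value $2^{\Omega(H)}$. Integer coefficients of size $2^{O(H)}$ suffice for all facets.*

For $\rho=2$, this is the fixed order with $LB=1/51$ and $UB=2/51$.

*Proof.* Take $W=14$ and $R=d+1$, and use three *lanes* with centers $3$, $7$ and $11$. For $i=1,\dots,d-1$, lane $i\bmod3$ allows the offsets $(-1)^i\{0,1\}$ from its center at stage $i$, and the offsets $\{-1,1\}$ at stage $i+1$. At every other stage, a lane allows only its center.

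Walks cannot change lanes, and they return to the center between successive choices. Up to translation, $\mathcal W\subseteq\mathbb R^d$ is therefore the Minkowski sum of the triangles
$$(-1)^i\operatorname{conv}\{-e_{i+1},\ e_i+e_{i+1},\ e_{i+1}\},\qquad i=1,\dots,d-1 .$$
This sum is full-dimensional. On triangle $i$, the objective $\alpha=((-1/2)^j)_{j=1}^d$ is maximized along the edge with direction $e_i+2e_{i+1}$. These $d-1$ directions are independent, so $\alpha$ is a facet normal of $\mathcal W$.

Apply Lemmas 1 and 3 with $d=\Theta(H)$, appending periods with $X_t=C_t=0$ if needed. Take an integer inequality for the resulting facet of $M$, and let $\beta_i$ be the sum of its intensity coefficients over block $i$. By (3), the integers $\beta_{i+1}-\beta_i$ are a nonzero common multiple of the numbers $(-1/2)^i$. Thus $|\beta_2-\beta_1|\ge2^{d-1}$, and some coefficient has absolute value at least $2^{d-1}/(4h)$.

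For the upper bound, recall that $LB$ and $UB$ are fixed rationals. After multiplication by a constant, all vertices of $M$ are integer vectors of bounded Euclidean norm. Project $M$ isomorphically onto $\dim M$ of its coordinates. Cramer's rule and Hadamard's inequality then give facet coefficients of size $2^{O(H)}$. □

## 5 Computational complexity

Use $C(b)$ from Theorem 1 as the capacity profile for $n$ identical orders with $r_j=1$ and $d_j=H$. Total capacity equals total work, so a solution has cost zero exactly when its load is $C(b)$.

We use the following consequence of the exponential time hypothesis: 3-SAT with $v$ variables and $c$ clauses cannot be solved in time $2^{o(v+c)}$ [6].

**Theorem 5.** *Fix a rational $\rho>1$, and consider the RLP with identical orders, $UB=\rho\,LB$, $r_j=1$, $d_j=H$ and period-dependent capacities. Deciding whether the optimal cost is zero is strongly NP-hard. Under the exponential time hypothesis, it cannot be done in time $2^{o(n+H)}$ times a polynomial in the input size. On the other hand, every instance with identical orders can be solved by at most $4^{n+H}$ linear programs of polynomial size.*

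*Proof.* Given a 3-SAT formula, introduce a binary variable for each literal, and require complementary literals to sum to 1. For each clause, require its literals and two new binary variables to sum to 3. This gives a system $Au=b$ with $\|A\|=O(v+c)$, row sums at most 5, and $0\le b\le A\mathbf 1$.

Apply Theorem 1. The capacities are nonnegative, because $C(b)\ge C(A\mathbf 1)$ in the buffer and $C(b)\ge C(0)$ elsewhere. Each level has at most $\kappa+5$ periods, so $p$ and the capacities have a common denominator $O(H)$ and polynomially bounded numerators. Since $n+H=O(v+c)$, both lower bounds follow.

For the upper bound, average the orders of any solution to obtain $(y,s,f)\in T$, with the horizon shifted to the common release period. The entries of $s$ and $f$ are multiples of $1/n$, and so are those of $a^*$ in Proposition 1. Since $(y,a^*)\in P$, we can write $y=\sum_Ia^*_Iy^I$ with $y^I\in Q_I$. Assigning $y^I$ to $na_I^*$ orders preserves the load and the multiset of finishing periods, and hence the cost.

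It thus suffices to enumerate the at most $4^{n+H}$ pairs of multisets of starts and finishes. For each pair, we match them chronologically and optimize the intensities by a linear program. □

By Remark 1, the lower bounds persist when the horizon is at most $1+\varepsilon$ times the minimum duration. The assumption $\rho>1$ cannot be dropped unless P = NP. For $\rho=1$, the number of active orders in each period is given by an interval matrix, which is totally unimodular [3], so zero-cost feasibility is decided by a linear program.

We close with two consequences for the formulation of [13].

**Corollary 1.** *Fix a rational $\rho>1$.*

*i) For $A$ as in Theorem 1, feasibility of $Au=b$, $0\le u\le1$, reduces to deciding whether the execution-interval relaxation with all inequalities (1) has value zero, for a single order with $UB/LB=\rho$ and $H=O(\|A\|)$. The reduction takes $O(\|A\|)$ arithmetic and rounding operations.*

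*ii) There is a family of instances with $O(H)$ identical orders and $UB/LB=\rho$ for which every linear extended formulation of the mixed-integer hull of the execution-interval formulation has $2^{\Omega(H/\log H)}$ inequalities.*

*Proof.* For i), we may assume $0\le b\le A\mathbf 1$. Take one order with work content $np$, bounds $1/p$ and $\rho/p$, release period 1, due period $H$, and capacities $C(b)$. The relaxation has value zero exactly when $C(b)/(np)\in Y$. The vector $C(b)$ is computed by prefix sums over the levels and the pairs.

For ii), consider the face on which no extra capacity is used. Let $u_j$ count the orders that end with the last period of tail $j$, which is a linear function of the interval variables. By the proof of Theorem 1, this maps the face onto $\operatorname{conv}\{u\in\{0,1\}^m:Au=b\}$.

Göös et al. [4] construct bounded-degree graphs on $v$ nodes whose stable set polytopes have extension complexity $2^{\Omega(v/\log v)}$. Discard isolated nodes, and write each edge constraint as an equation with a binary slack variable. Then $\|A\|=O(v)$. Extension complexity does not increase under taking faces and projections, so the bound follows. □

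## 6 Conclusions

Among the successive projections $P$, $T$, $M$ and $Y$, a description with 0/1 intensity coefficients exists for the first two and fails for the last two. For every fixed rational ratio $UB/LB>1$, the last two can require exponentially large coefficients, and their membership problems contain general linear feasibility problems. The single-order hull of Song, Kis and Leus also does not lead to a tractable problem, or to a compact exact formulation, when all orders are copies of one another.

Our hardness results rely on capacities that vary between periods, and say nothing about constant capacities. We also leave open whether the mask polytope admits an embedding of linear size, and for exactly which fixed pairs $LB,UB$ its coefficients grow exponentially.

## References

[1] L. J. Billera and A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica*, 16(2):175–188, 1996.

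[2] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3):806–821, 2006.

[3] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15(3):835–855, 1965.

[4] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018.

[5] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, pages 317–327. AMS, 1963.

[6] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[7] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4):596–611, 1978.

[8] T. Kis. A branch-and-cut algorithm for scheduling of projects with variable-intensity activities. *Mathematical Programming*, 103(3):515–539, 2005.

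[9] J. Lee, J. Leung, and F. Margot. Min-up/min-down polytopes. *Discrete Optimization*, 1(1):77–85, 2004.

[10] K. Mukhi and A. Abate. An exact characterisation of flexibility in populations of electric vehicles. arXiv:2306.16824, 2023.

[11] D. Průša and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization*, 29(3):1745–1771, 2019.

[12] M. Queyranne and L. A. Wolsey. Tight MIP formulations for bounded up/down times and interval-dependent start-ups. *Mathematical Programming*, 164:129–155, 2017.

[13] G. Song, T. Kis, and R. Leus. Polyhedral results and branch-and-cut for the resource loading problem. Working paper KBI_1908, KU Leuven, 2019.

[14] F. Talla Nobibon, R. Leus, K. Nip, and Z. Wang. Resource loading with time windows. *European Journal of Operational Research*, 244(2):404–416, 2015.
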